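# Don't Invert the Gram Matrix – Count the Energy: Short Proofs for Adaptive Basis Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Basis Learning (ABLE), introduced by Zhao and Aviles-Rivero, rests on three theorems. Its transformation is invertible and preserves norms, its operators strictly contain the Fourier neural operators, and its maximal truncated rank lies between $K^d$ and $K^dM$. We give short, self-contained proofs of all three. Pointwise identities give the first theorem, even when the density depends on the input. A rank-one operator gives the second. The third follows by taking the identity multiplier and counting one energy in two ways. No Dirac kernels, inverse Gram matrices or analytic continuation are needed. One clause of the original rank theorem, self-adjointness for general multipliers, is false. We give a counterexample and prove the exact condition that replaces it.

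## 1. Introduction

Neural operators approximate the solution maps of partial differential equations from data. In the Fourier Neural Operator (FNO) of Li et al. (2020), the nonlocal part of a layer is a multiplier on finitely many Fourier modes. Zhao and Aviles-Rivero (2026), cited below as [ZA], multiply these modes by the square root of a learned density. They call the resulting framework **Adaptive Basis Learning (ABLE)**.

The main text of [ZA] states three theorems, on isometry, expressivity and rank. We treat them together as its main result and keep their numbering. The proof of the first passes through a Dirac kernel. The proof of the third is much the longest. It constructs preimages from Gram matrices in three separate cases, uses analytic continuation, and eliminates exponentials by their growth rates. This raises a question: how much follows directly from the fact that the density has mass one?

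Almost all of it does. Our contributions are the following.

- We prove the isometry theorem from Parseval's identity and the normalization. The same argument gives injectivity for input-dependent densities, which is asserted in [ZA] but does not follow from the inverse formula used there.
- We prove strict inclusion by applying one operator to the constant function.
- We replace the separate rank arguments by a single formula for the maximal rank, and obtain its lower bound in one line. The density need only be measurable, and the argument also works on finite grids.
- We determine which truncated ABLE operators are self-adjoint.

## 2. Related Work

**Windowed Fourier Frames.** Applying Parseval's identity to each windowed copy of a function and summing over the windows is the method of Daubechies, Grossmann and Meyer (1986). Gabardo and Lai (2013) study frames of windowed exponentials in general. The same short computation of the norm appears in Section 3.1 of [ZA]. We keep this step and claim no novelty for it.

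**Finite Frames and Multipliers.** Two standard facts lie behind our rank proof. The frame operator of a finite family is invertible on the span of the family, and its trace is the sum of the squared norms (Casazza, Kutyniok and Philipp, 2013). For diagonal multipliers, the adjoint formula we use is Theorem 6.1(2) of Balazs (2007). We prove what we need of these facts.

**Input-Dependent Transformations.** Warion and Torrésani (2023) point out that inverting a transformation with known windows is different from inverting it when the windows depend on the unknown signal. Their transformations differ from ABLE, and they leave the second problem open for them. Our injectivity argument extends the familiar observation behind the concatenated ReLU (Shang et al., 2016), that a number is determined by its positive and negative parts.

**Positioning of this work.** The proofs in [ZA] are the only earlier proofs of the full statements that we know. Our tools are classical. The simplification comes from proving the isometry theorem in physical space, and then using that theorem to bound the rank.

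## 3. Methodology

**Problem Statement and Preliminaries.** Let $E$ be the torus $\mathbb T^d=[0,2\pi)^d$ or a finite periodic grid in it, with uniform measure of total mass one. The Fourier modes $e_k(x)=e^{ik\cdot x}$, $k\in\Gamma$, form an orthonormal basis of $L^2(E)$. Here $\Gamma$ is $\mathbb Z^d$ or the finite set of grid frequencies. Inner products are linear in the first argument.

Let $(\chi,\mu)$ be a $\sigma$-finite measure space, such as $\mathbb R$ with Lebesgue measure or $[M]=\{1,\dots,M\}$ with counting measure. A *density* is a measurable function $p:E\times\chi\to[0,\infty)$ with

$$
\int_\chi p(x,y)\,\mu(dy)=1\qquad\text{for all }x\in E. \tag{1}
$$

The adaptive basis and the ABLE transformation are

$$
e_{k,y}=\sqrt{p(\cdot,y)}\,e_k,
\qquad
(\mathcal Af)(k,y)=\hat f_{k,y}=\langle f,e_{k,y}\rangle .
$$

### 3.1 Isometry with Data-Dependent Densities

The numbers $\hat f_{k,y}$ are the ordinary Fourier coefficients of $\sqrt{p(\cdot,y)}\,f$. The weights $\sqrt p$ distribute the energy of $f(x)$ over $\chi$. Being nonnegative, they leave its phase unchanged. Both modulus and phase can therefore be recovered without knowing $p$.

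**Theorem 1 (Isometry).** *Let the density $p$ be fixed, or let it depend on the input $f$ by an arbitrary rule. Then $\mathcal A$ is a bijection from $L^2(E)$ onto its image in $L^2(\Gamma\times\chi)$, and*

$$
\int_\chi\sum_{k\in\Gamma}|\hat f_{k,y}|^2\,\mu(dy)=\|f\|^2, \tag{2}
$$

$$
f(x)=\int_\chi\sqrt{p(x,y)}\,\sum_{k\in\Gamma}\hat f_{k,y}\,e_k(x)\,\mu(dy)\quad\text{a.e.} \tag{3}
$$

*The series in (3) converges in $L^2(E\times\chi)$. In particular, for fixed $p$, the map $\mathcal A$ is a linear isometry and $\{e_{k,y}\}$ is a Parseval frame.* (Proof in Appendix A.1.)

### 3.2 ABLE Neural Operator: Strict Inclusion

Theorems 2 and 3 concern linear operators, so the density is now fixed. For a bounded measurable multiplier $R(k,y)$, the ABLE operator is

$$
\mathcal T_Rf(x)=\int_\chi\sqrt{p(x,y)}\,\sum_{k\in\Gamma}R(k,y)\,\hat f_{k,y}\,e_k(x)\,\mu(dy).
$$

This is the operator written $\mathcal A^{-1}\circ R\circ\mathcal A$ in [ZA]. It is bounded, by Cauchy–Schwarz in $y$, Parseval's identity and (2). An FNO operator is a bounded operator of the form $e_k\mapsto R(k)e_k$.

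**Theorem 2 (Expressivity).** *If $p$ does not depend on $x$, the ABLE operators are exactly the FNO operators. If $\chi=[M]$ and some $p(\cdot,m)$ is not almost everywhere constant, then some ABLE operator with this density is not translation invariant. Hence the ABLE family, taken over all densities, strictly contains the FNO family.* (Proof in Appendix A.2.)

### 3.3 Rank Recovery by Counting Energy

Let $\chi=[M]$, and retain a set $\Lambda\subset\Gamma$ of $K^d$ frequencies. The truncated operator with cross-interactions is

$$
\mathcal T_Rf=\sum_{k\in\Lambda}\sum_{m,m'=1}^M R(k;m,m')\,\langle f,e_{k,m'}\rangle\,e_{k,m}. \tag{4}
$$

The non-crossing variant has diagonal matrices $R(k)$, and FNO is the case $M=1$. Every output lies in

$$
V=\operatorname{Span}\{e_{k,m}:k\in\Lambda,\ m\in[M]\}.
$$

The spanning functions have total energy $K^d$. By Theorem 1, no single direction receives more than one unit of this energy. There must therefore be at least $K^d$ directions.

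**Theorem 3 (Finite rank and self-adjointness).** *For every density,*

$$
\max_R\operatorname{rank}\mathcal T_R=\dim V. \tag{5}
$$

*The maximum is attained at $R(k)\equiv I$, so it is the same for crossing, non-crossing and Hermitian multipliers. Moreover:*

1. *For FNO, the maximal rank is $K^d$.*
2. *For ABLE, $K^d\le\max_R\operatorname{rank}\mathcal T_R\le K^dM$.*
3. *The maximal rank is $K^dM$ if and only if $\dim V=K^dM$. On $[0,2\pi)^d$, this holds for the Softmax density $p(x,m)=e^{\alpha_m\cdot x}/\sum_{m'}e^{\alpha_{m'}\cdot x}$ whenever the vectors $\alpha_m\in\mathbb R^d$ are distinct.*
4. *An operator of the form (4) is self-adjoint if and only if it can be written with every matrix $R(k)$ Hermitian. For FNO, this means that every $R(k)$ is real.*

(Proof in Appendix A.3.)

Items 1–3 contain the three numbered assertions of Theorem 3 in [ZA], whose example requires the lengths $|\alpha_m|$ to be distinct. Item 4 corrects its assertion of self-adjointness.

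## 4. Results & Discussion

### 4.1 Comparison of the Proofs

| Assertion | Proof in [ZA] (Theorems 6–8 and 14) | Proof here |
|---|---|---|
| Norm identity | Dirac kernel in the appendix, Parseval in the main text | Parseval |
| Inverse formula | Dirac kernel and exchanges of sums and integrals | Multiply (1) by $f(x)$ |
| Injectivity for input-dependent $p$ | Uses (3), which contains the unknown density | Multiply (1) by $f(x)\lvert f(x)\rvert$ |
| Strict inclusion | Inspection of the general kernel | One rank-one operator |
| Attainment of the rank | Three preimage constructions with Gram matrices | The choice $R=I$ |
| Lower bound $K^d$ | Continuity of $p$, choice of one family, analytic continuation | One double count |
| Softmax example | Continuation to $\mathbb R^d$ and induction on growth rates | Distinct eigenvalues |

### 4.2 Ablation Study: Which Hypotheses Are Needed

**Self-adjointness needs a hypothesis.** The proof in [ZA] derives self-adjointness from $R(-k)=\overline{R(k)}$. That condition makes the kernel real, but it need not make it symmetric. On $\mathbb T^1$, take $M=1$, $\Lambda=\{-1,0,1\}$ and $R(k)=ik$. The condition holds, yet $\mathcal T_Re_1=ie_1$, so $\mathcal T_R$ is not self-adjoint. The same operator arises for every $M$ from $p\equiv1/M$ and $R(k,m)=ik$.

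**Input-dependent densities need not preserve distances.** In [ZA], isometry is spelled out as bijectivity together with (2), and Theorem 1 proves both. Distances can change when the density varies. Assign the density $(1,0)$ to $f\equiv1$ and the density $(0,1)$ to $h\equiv-1$. Then $\|f-h\|=2$, while $\|\mathcal Af-\mathcal Ah\|=\sqrt2$.

**The lower bound needs no independent family.** The argument in [ZA] finds one index $m$ for which $\{e_{k,m}\}_{k\in\Lambda}$ is independent. On a grid there may be none: if each $p(\cdot,m)$ is the indicator of a single grid point, each family spans only a line. The energy count still applies.

## 5. Conclusion

The isometry theorem for ABLE follows from Parseval's identity and three multiples of the normalization condition. The rank theorem then follows from the identity multiplier and a count of energy. The shorter arguments also cover measurable densities and finite grids, and they give injectivity under arbitrary input dependence.

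## Appendix A. Theorem and proof

**Roadmap of the proofs.** Besides basic integration theory and linear algebra, we use only Parseval's identity: $\|u\|^2=\sum_{k\in\Gamma}|\langle u,e_k\rangle|^2$ for $u\in L^2(E)$. No result of [ZA] is used. Theorem 1 enters the proof of Theorem 3 through (2).

### A.1 Frame theory of ABLE

*Proof of Theorem 1.* Fix $f$, let $p$ be its density, and put $g(x,y)=\sqrt{p(x,y)}\,f(x)$. Multiplying (1) by $|f(x)|^2$, by $f(x)$ and by $f(x)|f(x)|$ gives, at each $x$,

$$
\int_\chi|g|^2\,d\mu=|f|^2,\qquad
\int_\chi\sqrt p\,g\,d\mu=f,\qquad
\int_\chi g\,|g|\,d\mu=f\,|f|. \tag{6}
$$

By the first identity and Tonelli's theorem, $\|g\|_{L^2(E\times\chi)}=\|f\|$. Thus $g(\cdot,y)\in L^2(E)$ for almost every $y$, and its Fourier coefficients are $\hat f_{k,y}$. Parseval's identity, integrated in $y$, gives for every finite $S\subset\Gamma$

$$
\Big\|g-\sum_{k\in S}\hat f_{k,y}\,e_k\Big\|_{L^2(E\times\chi)}^2
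=\sum_{k\notin S}\int_\chi|\hat f_{k,y}|^2\,\mu(dy).
$$

Taking $S=\varnothing$ proves (2). Letting $S$ increase to $\Gamma$ proves that $g=\sum_k\hat f_{k,y}e_k$ in $L^2(E\times\chi)$. The second identity in (6) is now (3).

Finally, $\mathcal Af$ determines $g$ through this series, and $g$ determines $f|f|$ through the third identity. Neither step refers to $p$. Since $z\mapsto z|z|$ is injective on $\mathbb C$, the map $\mathcal A$ is injective. ∎

**Remark.** The proof covers the other settings of [ZA]. It holds unchanged for any orthonormal basis $\{e_k\}$, and it applies channel by channel to vector-valued inputs. For $E\subset\mathbb R^d$ with frequencies $k\in\mathbb R^d$, extend $g$ by zero. Then $\mathcal Af$ is the Fourier transform of $g$ in $x$, which is unitary on $L^2(\mathbb R^d\times\chi)$ by Plancherel's theorem. So $\mathcal Af$ has the same norm as $g$ and determines $g$, and (6) finishes the proof as before.

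### A.2 Representation ability of ABLE

*Proof of Theorem 2.* If $p(x,y)=q(y)$, then $\hat f_{k,y}=\sqrt{q(y)}\,\langle f,e_k\rangle$. Hence

$$
\mathcal T_Re_k=\Big(\int_\chi q(y)R(k,y)\,\mu(dy)\Big)e_k .
$$

So $\mathcal T_R$ is an FNO operator, and taking $R$ independent of $y$ gives every FNO operator.

Now suppose that $w=\sqrt{p(\cdot,m)}$ is not almost everywhere constant. Such densities exist whenever $M\ge2$ and $E$ has more than one point. Let $R$ be $1$ at $(0,m)$ and $0$ elsewhere. Then $\mathcal T_Rf=\langle f,w\rangle w$. Since $\int_Ew>0$, the function $\mathcal T_R1$ is not constant. But a translation-invariant operator, and in particular an FNO operator, maps constants to constants. ∎

### A.3 ABLE from the operator theory perspective

*Proof of Theorem 3.* Sums run over $k\in\Lambda$ and $m\in[M]$.

**The maximal rank.** By (4), the range of every $\mathcal T_R$ lies in $V$. A nonzero $v\in V$ cannot be orthogonal to all the functions that span $V$, so

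$$
\langle\mathcal T_Iv,v\rangle=\sum_{k,m}|\langle v,e_{k,m}\rangle|^2>0 .
$$

Thus $\mathcal T_I$ is injective on $V$, which proves (5).

**The dimension.** Let $u_1,\dots,u_r$ be an orthonormal basis of $V$. Since $V$ is spanned by $K^dM$ functions, $r\le K^dM$. In the other direction,

$$
K^d=\sum_{k,m}\|e_{k,m}\|^2
=\sum_{j=1}^r\sum_{k,m}|\langle u_j,e_{k,m}\rangle|^2
\le\sum_{j=1}^r\|u_j\|^2=r .
$$

The first equality is (1), the second expands each $e_{k,m}$ in the basis $(u_j)$, and the inequality is (2). Together with (5), this proves item 2 and its case $M=1$, which is item 1. The equivalence in item 3 is immediate from (5).

**The Softmax example.** Put $Z(x)=\sum_me^{\alpha_m\cdot x}$. Then

$$
\sqrt{Z(x)}\,e_{k,m}(x)=e^{\lambda_{k,m}\cdot x},\qquad \lambda_{k,m}=\tfrac12\alpha_m+ik,
$$

and the vectors $\lambda_{k,m}\in\mathbb C^d$ are distinct. Choose $\xi\in\mathbb R^d$ so that the numbers $\lambda_{k,m}\cdot\xi$ are distinct. This excludes only finitely many proper subspaces of $\mathbb R^d$. On the open cube $(0,2\pi)^d$, the exponentials are eigenfunctions of $\xi\cdot\nabla$ with distinct eigenvalues, so they are linearly independent. By continuity, a linear relation that holds almost everywhere holds everywhere on the cube. Hence $\dim V=K^dM$.

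**The adjoint.** The adjoint of $f\mapsto\langle f,a\rangle b$ is $f\mapsto\langle f,b\rangle a$. By (4), $\mathcal T_R^*=\mathcal T_{R^*}$, where $R^*(k)$ is the conjugate transpose of $R(k)$. Hermitian multipliers therefore give self-adjoint operators. Conversely, a self-adjoint $\mathcal T_R$ equals $\mathcal T_{(R+R^*)/2}$, whose multiplier is Hermitian. For $M=1$, the numbers $R(k)$ are eigenvalues of $\mathcal T_R$, so self-adjointness forces them to be real. ∎

## Appendix B. Limitations

We prove every assertion of Theorems 1–3 of [ZA] except unrestricted self-adjointness, which Section 4.2 disproves. For a fixed density, the norm identity alone already had a one-line proof, and we do not shorten it. As in [ZA], rank refers to the linear operator obtained by holding the density fixed. The Softmax example concerns the continuous domain, since on a grid the rank cannot exceed the number of points. We do not examine the temperature limits, approximation rates or experiments of [ZA].

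## References

Balazs, P., 2007. Basic definition and properties of Bessel multipliers. *Journal of Mathematical Analysis and Applications* 325, 571–585. arXiv:math/0510091.

Casazza, P.G., Kutyniok, G., Philipp, F., 2013. Introduction to finite frame theory. In: *Finite Frames: Theory and Applications*. Birkhäuser.

Daubechies, I., Grossmann, A., Meyer, Y., 1986. Painless nonorthogonal expansions. *Journal of Mathematical Physics* 27, 1271–1283.

Gabardo, J.-P., Lai, C.-K., 2013. Frames of multi-windowed exponentials on subsets of $\mathbb R^d$. arXiv:1303.0250.

Li, Z., Kovachki, N., Azizzadenesheli, K., Liu, B., Bhattacharya, K., Stuart, A., Anandkumar, A., 2020. Fourier neural operator for parametric partial differential equations. arXiv:2010.08895.

Shang, W., Sohn, K., Almeida, D., Lee, H., 2016. Understanding and improving convolutional neural networks via concatenated rectified linear units. In: *International Conference on Machine Learning*.

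Warion, P., Torrésani, B., 2023. A class of non linear adaptive time-frequency transforms. arXiv:2306.14550.

[ZA] Zhao, X., Aviles-Rivero, A.I., 2026. Don't fix the basis – learn it: Spectral representation with adaptive basis learning for PDEs. arXiv:2605.10451.
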